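# WHEN IS A MULTILEVEL FACILITY LOCATION POLYTOPE DETERMINED BY ITS LEVELS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each level of a hierarchical facility location model has its own one level polytope. We ask when these polytopes together describe the polytope of the whole model. For any number of levels, we prove that this happens for every subset of the customers if and only if each cycle with an odd number of sources lies within one level. This condition can be tested in polynomial time. In contrast, when the set of customers to be served is fixed, the question is $\Pi_2^p$-complete, already for two levels.

**Keywords.** Two level facility location, composition of polyhedra, odd cycles, polynomial hierarchy.

**Mathematics Subject Classification.** 05C85, 90C27, 90C57.

## 1. Introduction

We consider a location model with $k$ levels of facilities. A customer is assigned to an open facility of the first level, and an open facility below the last level is assigned to an open facility of the next one. Openings and assignments have fixed costs. An approximation algorithm for this model appears in [11], and a related model, with costs on paths, is treated in [1].

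Baïou and Barahona [4] studied the polytope for $k=2$. Building on [3], they characterized the graphs whose linear relaxation is integral. They also showed that, when all assignments are allowed, the facets of the two one level polytopes give facets of the two level polytope. Here we ask the converse question: for which graphs is nothing needed beyond the inequalities of the individual levels?

To state it precisely, let $G=(V,A)$ be a directed graph whose nodes are partitioned into $V_0,\dots,V_k$, with $A=A_1\cup\dots\cup A_k$ and $A_i\subseteq V_{i-1}\times V_i$. The nodes of $V_0$ are customers, and the others are facilities. We assume that the set $\delta^+(u)$ of arcs leaving $u$ is nonempty for $u\notin V_k$. The polytope $MLFLP(G)$ is the convex hull of the $0$–$1$ vectors $(x,y)$, indexed by the arcs and the facilities, that satisfy

$$x(\delta^+(u))=1,\quad \forall u\in V_0, \tag{1.1}$$

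$$x(\delta^+(u))=y(u),\quad \forall u\in V_1\cup\dots\cup V_{k-1}, \tag{1.2}$$

$$x(u,v)\le y(v),\quad \forall (u,v)\in A. \tag{1.3}$$

For $k=2$ this is the polytope $TLFLP(G)$ of [4]. In the *prize-collecting version*, (1.1) is relaxed to $x(\delta^+(u))\le 1$.

*Level* $i$ is the graph $G_i=(V_{i-1}\cup V_i,A_i)$. Its polytope is the convex hull of the $0$–$1$ vectors, indexed by $A_i\cup V_i$, that satisfy (1.3) on $A_i$, together with (1.1) if $i=1$, and with $x(\delta^+(u))\le1$ for $u\in V_{i-1}$ if $i>1$. Let $L(G)$ be the set of solutions of (1.2) whose restriction to each level belongs to the polytope of that level. Then $MLFLP(G)\subseteq L(G)$, and we call $G$ *decomposable* if equality holds.

Dualizing (1.2) breaks the problem into $k$ one level problems, and the best bound so obtained is the optimum over $L(G)$, see [9]. Thus $G$ is decomposable exactly when this Lagrangian bound is tight for all costs.

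A cycle is *d-odd* if an odd number of its nodes are the tail of both their arcs in the cycle. It is *mixed* if it has arcs in more than one level. We prove the following.

- $G$ remains decomposable under every deletion of customers if and only if it has no mixed d-odd cycle. The same condition characterizes decomposability in the prize-collecting version.
- This condition can be tested in polynomial time.
- Deciding whether a given two level graph, with all its customers, is decomposable is $\Pi_2^p$-complete.

The integrality theorem of [4] excludes all d-odd cycles, once the forced facilities have been dealt with. Our condition allows any d-odd cycles inside the levels, so the one level polytopes can be arbitrarily complicated. The third result may be compared with the recognition of integral polyhedra given by explicit systems, which is coNP-complete [12].

The closest earlier work that we know concerns stable sets. In the stable set formulation of the model, the levels are glued along stable cutsets. Tucker [14] showed that colorings can be combined along a stable cutset if none of its nodes lies on an odd hole. Here that hypothesis would exclude every d-odd cycle of $G_1$. Corneil and Fonlupt [7] studied such gluings for perfect graphs. Compositions of stable set polytopes along cliques and two-node cutsets are given in [6] and [5]. Our basic move, exchanging two solutions on a component of their difference, is classical, see [6, 14]. A polyhedral treatment of parity conditions on paths is given in [15].

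Section 2 fixes the notation, and Section 3 gives a composition lemma. The characterization is proved in Section 4, and the test in Section 5. Section 6 deals with a fixed set of customers.

## 2. Preliminaries

Paths and cycles are simple. They ignore the directions of the arcs, and so do all notions of connectivity. We identify a set of arcs with the subgraph it forms.

A *source* of a path or cycle is a node that is the tail of two of its arcs, and a *sink* is the head of two. As in [4], $\dot C$ and $\hat C$ denote the sets of sources and sinks of a cycle $C$, and $|\dot C|=|\hat C|$. We put $d(C)=|\dot C| \bmod 2$, and call $C$ *d-even* if $d(C)=0$. An *ear* of a subgraph $M$ is a path with two distinct ends in $M$ and with no arc or inner node in $M$.

A *theta* consists of three internally disjoint paths between two *branch nodes* $p$ and $q$. It contains three cycles. Set $\tau(p)=1$ if at least two of the three arcs of the theta at $p$ leave $p$, and $\tau(p)=0$ otherwise. Define $\tau(q)$ in the same way.

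**Lemma 2.1.** *The number of d-odd cycles of a theta is congruent to $\tau(p)+\tau(q)$ modulo 2.*

*Proof.* Add the numbers of sources of the three cycles. A source other than $p$ and $q$ is counted twice. If $j$ of the three arcs at a branch node leave it, then that node is counted $\binom j2$ times. This is odd exactly for $j=2,3$. □

If one cycle of the theta lies in level $i$, then $\tau=1$ at a branch node in $V_{i-1}$ and $\tau=0$ at a branch node in $V_i$, whatever the third arc is.

It is convenient to regard convex combinations as probability distributions. The *states* of a node are as follows.

- A customer selects one of its leaving arcs. In the prize-collecting version it may also be *closed*.
- A facility outside $V_k$ is closed, or it is open and selects one of its leaving arcs.
- A facility in $V_k$ is open or closed.

A *configuration* gives a state to every node. Configurations correspond to the $0$–$1$ solutions of (1.1)–(1.2). Prescribing the mean of a random configuration is the same as prescribing the distribution of the state of each node.

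A configuration *respects* an arc if the head is open whenever the tail selects that arc. For $B\subseteq A$, let $R(B)$ be the convex hull of the configurations that respect all arcs of $B$. In particular, $R(A)=MLFLP(G)$.

**Lemma 2.2.** $L(G)=R(A_1)\cap\dots\cap R(A_k)$.

*Proof.* The inclusion $\supseteq$ is immediate. Let $(x,y)\in L(G)$, and take a random $0$–$1$ point of the polytope of level $i$ whose mean is the restriction of $(x,y)$. It determines the states in $V_{i-1}$ and the open nodes of $V_i$. If $i<k$, let each open $v\in V_i$ select $(v,w)$ with probability $x(v,w)/y(v)$. Draw all other states independently, according to $(x,y)$. The resulting configuration respects $A_i$ and has mean $(x,y)$. □

## 3. Composition along two nodes

The results of this section hold for both versions of the model.

**Lemma 3.1.** *Let $B'$ and $B''$ be disjoint sets of arcs with at most two nodes in common. If no d-odd cycle of $B'\cup B''$ has arcs in both sets, then*

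$$R(B'\cup B'')=R(B')\cap R(B'').$$

*Proof.* Only $\supseteq$ needs a proof. Let $z\in R(B')\cap R(B'')$, and choose distinct nodes $s,t$ such that no other node is common to $B'$ and $B''$.

Let $D$ be obtained from $(V,B'\cup B'')$ by replacing $s$ with two nodes: $s'$ receives the arcs of $B'$ at $s$, and $s''$ receives those of $B''$. Both copies have all the states of $s$. A *split configuration* gives a state to each node of $D$ and respects all arcs of $D$.

Take two random configurations with mean $z$, one respecting $B'$ and the other $B''$. The state of $t$ has the same distribution in both, so we can couple them to agree at $t$. Use the first for $s'$ and the other nodes of $B'$, and the second for the remaining nodes of $D$. This gives a random split configuration in which every node has the distribution prescribed by $z$.

Divide the states of $s$ into three classes. Class 0 is the closed state, class 1 consists of the arcs of $B'$ leaving $s$, and class 2 contains all other states. The *type* of a split configuration is the pair formed by the classes of $s'$ and $s''$. Among all random split configurations with the prescribed distributions, choose one that minimizes the probability that these two classes differ.

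Suppose first that this probability is zero. Give $s$ the state of $s'$ when the common class is 1, and the state of $s''$ otherwise. The resulting configuration respects $B'\cup B''$ and has mean $z$, as required.

Now suppose that the probability is positive. The classes of $s'$ and $s''$ have the same distribution. Hence the probabilities of the types $(\alpha,\beta)$ with $\alpha\neq\beta$ form a nonzero circulation on $\{0,1,2\}$. Its support contains a directed cycle of length two or three. So there are split configurations $\sigma$ and $\rho$ of positive probability, of types $(\alpha,\beta)$ and $(\gamma,\alpha)$, where $\alpha\ne\beta$ and

$$\gamma=\beta,\qquad\text{or}\qquad \gamma=2\ \text{ and }\ \{\alpha,\beta\}=\{0,1\}.$$

Call an arc of $D$ *critical* if its tail selects it in exactly one of $\sigma,\rho$, and its head is open in exactly one of them. This must be the same configuration, which we call the *color* of the arc. Two critical arcs at a node of $D$ have different colors if and only if both leave that node. Thus along a path of critical arcs the color changes exactly at the sources.

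We claim that no path of critical arcs joins $s'$ and $s''$. Suppose that there is one, with first arc $e\in B'$ and last arc $f\in B''$. In $G$ it forms a cycle $C$ with arcs in both sets. There are three cases.

- *$\gamma=\beta$ and $\{\alpha,\beta\}=\{1,2\}$.* Neither copy of $s$ is closed in $\sigma$ or $\rho$, so $e$ and $f$ both leave $s$. Both have the color of the configuration of type $(1,2)$. The path has an even number of sources, and $s$ is one more source of $C$.

- *$\gamma=\beta$ and $0\in\{\alpha,\beta\}$.* The node $s'$ is open in only one configuration, and $s''$ only in the other, so $e$ and $f$ have different colors. One of the classes 1, 2 does not occur, so $e$ and $f$ do not both leave $s$. The path has an odd number of sources, and $s$ is not a source of $C$.

- *$\gamma=2$ and $\{\alpha,\beta\}=\{0,1\}$.* The node $s''$ never has class 2, so $f$ enters $s''$, and $s$ is not a source of $C$. If $\alpha=0$, then $e$ enters $s'$ and has color $\rho$, while $f$ has color $\sigma$. If $\alpha=1$, then $e$ leaves $s'$ and has color $\sigma$, while $f$ has color $\rho$. Again the path has an odd number of sources.

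In every case $C$ is d-odd, contrary to the hypothesis. This proves the claim.

Let $X$ be the set of nodes joined to $s'$ by paths of critical arcs, including $s'$. Exchange the states of $\sigma$ and $\rho$ on $X$. An arc with exactly one end in $X$ is not critical, so $\sigma$ and $\rho$ agree on whether it is selected, or on whether its head is open. Hence all arcs are still respected.

Since $s''\notin X$, the new split configurations have types $(\gamma,\beta)$ and $(\alpha,\alpha)$. Move the same small probability from each of $\sigma,\rho$ to these two. This preserves the distribution at every node and contradicts the minimality. □

**Corollary 3.2.** *If $B$ has no d-odd cycle, then $R(B)$ is the set of points of $R(\emptyset)$ that satisfy (1.3) on $B$.*

*Proof.* For a single arc $(u,v)$ with $x(u,v)\le y(v)$, couple the states of $u$ and $v$ so that $v$ is open whenever $u$ selects this arc. The general case follows by adding one arc at a time with Lemma 3.1. □

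**Remark 3.3.** In [4], two levels are reduced to one by splitting every node of $V_1$ into an entering and a leaving copy. We avoid this operation because it can create d-odd cycles. Take two d-even cycles that meet in a single node, which is neither a source nor a sink of either. After the splitting they form one cycle with an odd number of sources. So the correspondence of cycles in [4, Lemma 3.2] holds in one direction only. Corollary 4.4 recovers the sufficiency in the integrality theorem of [4] without it.

## 4. On the equality of $L(G)$ and $MLFLP(G)$

The purpose of this section is to prove the following.

**Theorem 4.1.** *For a graph $G$ with any number of levels, the following are equivalent.*

1. *$G$ has no mixed d-odd cycle.*
2. *$G-U$ is decomposable for every $U\subseteq V_0$.*
3. *$G$ is decomposable in the prize-collecting version.*

We start with two lemmas. The first one finds a place where Lemma 3.1 applies.

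**Lemma 4.2.** *Suppose that $B\subseteq A$ has arcs in more than one level and has no mixed d-odd cycle. Then $B$ can be partitioned into nonempty sets $B'$ and $B''$ that satisfy the hypotheses of Lemma 3.1.*

*Proof.* This is clear if $B$ is not 2-connected, so assume that it is. Some node $v\in V_i$ has an entering arc $e\in B$ and a leaving arc $(v,w)\in B$. If $e$ lies on no d-odd cycle of $B$, take $B'=\{e\}$.

Otherwise $B\cap A_i$ contains a d-odd cycle $O$ through $v$. The node $w\in V_{i+1}$ is not on $O$. Let $W$ be the node set of the component of $B-V(O)$ that contains $w$. Among all such cycles $O$, choose one with $|W|$ minimum.

Consider an ear of $O$ in $B$ with an arc outside $A_i$. Together with $O$ it forms a theta whose other two cycles are mixed, hence d-even. Lemma 2.1 gives:

$(*)$ *An ear of $O$ with an arc outside $A_i$ has one end in $V_{i-1}$ and the other in $V_i$.*

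Every neighbor of $W$ in $O-v$ is the end of an ear that starts with $(v,w)$. So all these neighbors belong to $V_{i-1}$. There is at least one, because $B$ is 2-connected.

Let $H$ consist of $O$ and of the arcs of $B$ that have an end in $W$ and are not incident with $v$. This graph is connected. Let $Q$ be its block containing $O$. An arc of $Q$ outside $O$ lies on an ear of $O$ in $Q$. The ends of this ear are neighbors of $W$ in $O-v$, so both are in $V_{i-1}$. By $(*)$, all arcs of $Q$ belong to $A_i$. In particular, $w\notin V(Q)$.

Each component of $H-V(Q)$ has exactly one neighbor in $Q$, in the graph $H$. Let $t$ be this neighbor for the component containing $w$. Let $N$ be the union of the node sets of all the components attached to $t$. Then $t\ne v$ and $w\in N\subseteq W$, and in $B$ the only neighbors of $N$ are $v$ and $t$.

Let $B'$ be the set of arcs of $B$ with an end in $N$, and let $B''=B\setminus B'$. Both sets are nonempty, and they share only the nodes $v$ and $t$.

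Suppose that a d-odd cycle $O'$ of $B$ has arcs in both sets. It contains $v$, $t$ and a node of $N$, and at $t$ it uses one arc of each set. It lies within one level, and we claim that this is level $i$. If $t\in V_{i-1}$, no other level contains both $t$ and $v$. Otherwise $t\in V_i$. Then $t$ is not on $O$, since it is a neighbor of $W$, so $t\in W$. Also $t$ is not adjacent to $v$. Hence every arc of $B''$ at $t$ belongs to $Q$, and the claim follows.

Thus $O'$ is a d-odd cycle of $B\cap A_i$ through $v$. The component of $B-V(O')$ containing $w$ is properly contained in $N$. This contradicts the choice of $O$. □

**Lemma 4.3.** *In both versions of the model, if $B\subseteq A$ has no mixed d-odd cycle, then $R(B)=\bigcap_{i=1}^k R(B\cap A_i)$.*

*Proof.* We use induction on $|B|$. There is nothing to prove if $B$ lies in one level. Otherwise take the partition of Lemma 4.2. A point of the right hand side belongs to $R(B'\cap A_i)$ and $R(B''\cap A_i)$ for all $i$. By induction it belongs to $R(B')\cap R(B'')$, which is $R(B)$ by Lemma 3.1. The other inclusion is immediate. □

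*Proof of Theorem 4.1.* By Lemmas 2.2 and 4.3, statement 1 implies statements 2 and 3.

Conversely, let $C$ be a mixed d-odd cycle. Delete the customers outside $C$ or, in the prize-collecting version, leave them closed. Define $z=(x,y)$ as follows.

- Set $y(v)=1$ for each facility in $\dot C$, and $y(v)=1/2$ for all other facilities.
- Set $x(a)=1/2$ for each arc of $C$.
- For each facility outside $V_k$ that is not the tail of an arc of $C$, set $x(a)=1/2$ on one of its leaving arcs.
- Set $x(a)=0$ on all other arcs.

This point belongs to $R(\emptyset)$ and satisfies (1.3). Let $B$ be the support of $x$. Only the sources of $C$ have two leaving arcs in $B$, so a cycle in $B\cap A_i$ would consist of arcs of $C$. As $C$ is mixed, $B\cap A_i$ is a forest. Corollary 3.2 gives $z\in R(B\cap A_i)$. Since $x$ vanishes outside $B$, we get $z\in R(A_i)$ for every $i$.

Suppose that $z$ is a convex combination of feasible $0$–$1$ vectors, and let $(x',y')$ be one with a positive coefficient. Every constraint or bound that is tight at $z$ is tight at $(x',y')$. So $x'$ vanishes outside $B$, and $x'(u,v)=y'(v)$ on the arcs of $C$. Moreover, each source of $C$ selects exactly one of its two arcs in $C$. Going around $C$, the value of $x'$ therefore changes exactly at the sources. This is impossible, because $|\dot C|$ is odd. Hence statements 2 and 3 both fail. □

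Forced facilities can be disregarded, as in [4]. For $k=2$, let $\bar V_1$ be the set of facilities that are the only choice of some customer. Let $\bar V_2$ be the set of facilities that are the only choice of some node of $\bar V_1$. Let $\bar G$ be formed by the arcs whose head is not in $\bar V_1\cup\bar V_2$.

**Corollary 4.4.** *Let $k=2$, and let all customers have to be served. If $\bar G$ has no mixed d-odd cycle, then $G$ is decomposable. If $\bar G$ has no d-odd cycle at all, then (1.1)–(1.3) and the bounds $0\le x,y\le1$ describe $TLFLP(G)$.*

*Proof.* Let $B$ be the arc set of $\bar G$, and let $z$ be a point of the relaxation in question. By Lemma 4.3 or Corollary 3.2, $z\in R(B)$. We have $y=1$ on $\bar V_1\cup\bar V_2$, so the configurations that represent $z$ also respect the arcs outside $B$. □

The second statement is the sufficiency in [4, Theorem 4.1]. The next corollary extends the polynomial case identified there.

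**Corollary 4.5.** *For decomposable graphs, and in particular for graphs with no mixed d-odd cycle, the multilevel problem can be solved in polynomial time given oracles for linear optimization over the polytopes of the levels.*

*Proof.* Optimization and separation are polynomially equivalent for rational polytopes whose defining inequalities have polynomial encoding length [10]. So the oracles allow us to separate over each level, hence over $L(G)$, and then to optimize over $L(G)$. □

Without a condition on mixed cycles, the problem is NP-hard even for two levels that are forests. Indeed, vertex cover is obtained by taking the edges of a graph as $V_0$, its edge–node incidences as $V_1$, and its nodes as $V_2$.

## 5. On the recognition of mixed d-odd cycles

The test rests on the next lemma. We will use repeatedly that if $M$ is a connected component of a level, then a cycle with an arc in $M$ and an arc outside $M$ is mixed.

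**Lemma 5.1.** *Let $T$ be a maximal forest of $G$. Then $G$ has no mixed d-odd cycle if and only if the following three conditions hold.*

*(a) Every theta with three mixed cycles has $\tau(p)=\tau(q)$.*

*(b) If $M$ is a component of a level and $u,v$ are the ends of an ear of $M$, then all $u$–$v$ paths in $M$ have the same length modulo 4.*

*(c) No fundamental cycle of $T$ is both mixed and d-odd.*

*Proof.* Fix an ear as in (b), and close it with a path of $M$. Whether $u$ and $v$ are sources of the resulting cycle does not depend on this path. The lengths of these paths all have the same parity, and two more arcs give one more source. So (b) says that all cycles obtained from this ear have the same value of $d$. The necessity of (b) follows. That of (a) follows from Lemma 2.1, and that of (c) is clear.

Assume now (a)–(c), and call a cycle *bad* if it is mixed and d-odd. We first show that no theta has exactly one bad cycle. If its three cycles are mixed, this follows from (a) and Lemma 2.1. If two of them are not mixed, the whole theta lies in one level.

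In the remaining case, the theta consists of a cycle $Z$ in a component $M$ of a level, and an ear $P$ of $Z$ that is not contained in $M$. Let $p,q$ be the ends of $P$, and let $Z_1,Z_2$ be the two $p$–$q$ paths of $Z$. We have to prove that $d(P\cup Z_1)=d(P\cup Z_2)$. By Lemma 2.1, this is equivalent to

$$d(Z)\equiv\tau(p)+\tau(q)\pmod 2. \tag{5.1}$$

We use induction on the number of ears of $M$ contained in $P$. If there is only one, apply (b).

Otherwise let $P^\circ$ be the part of $P$ between the first and the last of these ears. It may be a single node. Since $M$ is connected, it contains a path $S$ from a node $m$ of $P^\circ$ to a node $r$ of $Z\cup P$ outside $P^\circ$, with no inner node in $Z\cup P$. The two arcs of $P$ that join $P^\circ$ to the rest of $P$ are not in $M$, so $S$ has no arc in $Z\cup P$. The node $m$ divides $P$ into paths $P_p$ and $P_q$, ending at $p$ and $q$. Each contains an ear of $M$.

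Suppose that $r$ lies on $P$, say on $P_p$. Replace the part $P[r,m]$ of $P$ by $S$. The new path $P'$ contains fewer ears of $M$, and at least one. For $j=1,2$, the graph $Z_j\cup P\cup S$ is a theta with three mixed cycles. By (a) and Lemma 2.1,

$$d(P\cup Z_j)\equiv d(P'\cup Z_j)+d(S\cup P[r,m])\pmod 2.$$

By induction the right hand side does not depend on $j$, as required.

Suppose next that $r\in V(Z)\setminus\{p,q\}$. Induction applied to $P_p\cup S$ and $P_q\cup S$ gives

$$d(Z)\equiv\tau(p)+\tau(r)\equiv\tau(q)+\tau(r)\pmod 2. \tag{5.2}$$

The graph $Z\cup P\cup S$ is a subdivision of $K_4$. It contains a theta with branch nodes $m,r$ and one with branch nodes $m,p$. Each of their cycles contains an arc of $Z$ and one of $P_p,P_q$, so it is mixed. By (a), $\tau(r)=\tau(m)=\tau(p)$. Now (5.2) gives $d(Z)=0$ and $\tau(p)=\tau(q)$, and (5.1) holds.

The last step is a standard argument for biased graphs [17]. Suppose that there is a bad cycle, and choose one, $C$, with the fewest arcs outside $T$. By (c) it has at least two such arcs. Deleting them breaks $C$ into at least two paths, some of which may be single nodes. A shortest path of $T$ joining two of these pieces is an ear of $C$. The other two cycles of the resulting theta have fewer arcs outside $T$, so they are not bad. This theta has exactly one bad cycle, a contradiction. □

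**Theorem 5.2.** *The conditions of Theorem 4.1 can be tested in polynomial time.*

*Proof.* Condition (c) is checked directly. For (b), the pairs joined by an ear are found by graph searches. We then use the algorithm of [2], which decides in linear time, for a fixed modulus, whether all paths between two nodes of an undirected graph have lengths in a given residue class.

A theta that violates (a) is certified by its branch nodes, the arcs at these nodes, and at most six more arcs, namely two from different levels on each of its cycles. We enumerate these data, including the path to which each arc belongs and the order and direction in which the arcs are traversed. It remains to join at most nine given pairs of nodes by disjoint paths that avoid the branch nodes. For a fixed number of pairs in an undirected graph, this is a polynomial problem [13]. □

## 6. On the complexity for a fixed set of customers

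A mixed d-odd cycle need not destroy decomposability, because the customers outside it may exclude the point built in Section 4. The following theorem shows that this effect is hard to recognize.

**Theorem 6.1.** *Deciding whether a two level graph is decomposable is $\Pi_2^p$-complete. This holds even if every customer has two leaving arcs and $G_2$ is the disjoint union of a matching and one star with four arcs.*

In particular, unless NP = coNP, the decomposable graphs cannot be characterized by obstructions of polynomial size that can be verified in polynomial time.

### 6.1. Graphs with one star in the second level

We write $\chi^S$ for the incidence vector of a set $S$. A graph with node set $S$ is *fractionally $j$-colorable* if $\chi^S$ is a nonnegative combination, of total weight $j$, of incidence vectors of stable sets. The empty set is allowed. This property passes to induced subgraphs.

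Let $H$ be an undirected graph whose nodes are partitioned into classes $H_1,\dots,H_h$, possibly empty, with $h\ge3$. Form a graph $\Gamma$ by adding a stable set $K=\{c_1,\dots,c_h\}$ and joining $c_i$ to all nodes of $H$ outside $H_i$. A stable set of $\Gamma$ that meets $K$ is either contained in $K$, or consists of one node $c_i$ and a stable subset of $H_i$.

Define a two level graph $G(H)$ as follows.

- $V_1$ is the node set of $\Gamma$.
- Each edge of $\Gamma$ is a customer, with arcs to its two ends.
- All nodes of $K$ have an arc to one node $w\in V_2$.
- Every other node $v\in V_1$ has an arc to its own node $w_v\in V_2$.

Closing a subset of $V_1$ leaves a facility for every customer exactly when this subset is stable in $\Gamma$.

**Lemma 6.2.** *$G(H)$ is decomposable if and only if, for all stable sets $S_i\subseteq H_i$, the subgraph of $H$ induced by $S=S_1\cup\dots\cup S_h$ is fractionally $(h-1)$-colorable.*

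*Proof.* Suppose that $G(H)$ is decomposable, and let the sets $S_i$ be given. For each $i$, take a solution of the first level whose closed facilities are $S_i\cup\{c_i\}$, and average these $h$ solutions. Give the value $y(v)$ to the arc leaving each $v\in V_1$. Set $y(w)=1-1/h$ and $y(w_v)=1$ for all $v$. Call this point $z^S$. Since $G_2$ is a forest, Corollary 3.2 shows that $z^S\in L(G(H))$.

So $z^S$ is the mean of a random feasible solution. With probability $1/h$ the node $w$ is closed. Then all of $K$ is closed, and all of $H$ is open. The other outcomes have total probability $(h-1)/h$, and among them each node of $S$ is closed with probability $1/h$. Multiplying by $h$ gives the required fractional coloring.

For the converse, let $(x,y)\in L(G(H))$. There is a random stable set $T$ of $\Gamma$ with $\Pr(v\in T)=1-y(v)$ for all $v\in V_1$. Choose one that maximizes $\Pr(T=K)$. We claim that

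$$\Pr(T=K)\ge 1-y(w).$$

Suppose not. Since $y(c_i)\le y(w)$, each $c_i$ belongs to a set $T_i\neq K$ of positive probability. It is enough to write $\sum_i\chi^{T_i}$ as a nonnegative combination of stable sets, of total weight $h$, in which $K$ has positive weight. Substituting a small multiple of this identity then increases $\Pr(T=K)$.

If some $T_j$ is contained in $K$, replace it by $K$, and remove $c_i$ from $T_i$ for each $c_i\notin T_j$. Otherwise $T_i=S_i\cup\{c_i\}$ with $S_i\subseteq H_i$ for every $i$. Then $\sum_i\chi^{T_i}=\chi^K+\chi^S$, and the hypothesis applies to $\chi^S$. This proves the claim.

Now close the facilities in $T$. Close $w$ on a part of the event $T=K$ of probability $1-y(w)$. Close $w_v$ on a part of the event $v\in T$ of probability $1-y(w_v)$.

A customer $u$ with neighbors $v,v'$ is forced to use $v$ with probability $1-y(v')\le x(u,v)$, and to use $v'$ with probability $1-y(v)\le x(u,v')$. The remaining outcomes can be divided so that the two arcs have exactly the probabilities $x(u,v)$ and $x(u,v')$. Thus $(x,y)\in TLFLP(G(H))$. □

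For example, let $h=3$. If $H$ is a triangle with one node in each class, then $G(H)$ is not decomposable. If $H$ is a single edge $ab$ inside $H_1$, then $G(H)$ is decomposable, although the path $c_2,a,b,c_3$ of $\Gamma$ and the node $w$ give a mixed d-odd cycle.

### 6.2. The reduction

*Proof of Theorem 6.1.* The polytopes of the levels have $0$–$1$ extreme points. So $L(G)$ is defined by inequalities of polynomial encoding length, and its extreme points have polynomial size. By Carathéodory's theorem, membership in $L(G)$ and membership in $TLFLP(G)$ are both in NP. The existence of a point of polynomial size in $L(G)\setminus TLFLP(G)$ is therefore a $\Sigma_2^p$ statement. Hence our problem is in $\Pi_2^p$.

For the hardness, we start from a formula $\forall X\,\exists Y\,\varphi$, where $\varphi$ is a conjunction of clauses with three literals. Deciding whether it is true is $\Pi_2^p$-complete [16].

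We first build a graph $F$ as in the usual reduction to 3-coloring, see [8]. It has a triangle $\mathsf t,\mathsf f,\mathsf n$, and a triangle $\ell,\bar\ell,\mathsf n$ for each pair of opposite literals. For each clause $\ell_1\vee\ell_2\vee\ell_3$ it has five new nodes $g_1,\dots,g_5$, the triangles $g_1g_2g_3$ and $g_4g_5\mathsf t$, and the edges $g_1\ell_1$, $g_2\ell_2$, $g_3g_4$, $g_5\ell_3$.

In a 3-coloring, call a literal true if it has the color of $\mathsf t$. If the three literals of a clause are false, then $g_3$ has the color of $\mathsf f$, and $g_4,g_5$ cannot both be colored. In every other case the five nodes can be colored. So a truth assignment extends to a 3-coloring of $F$ exactly when it satisfies $\varphi$.

The graph $F$ always has a proper coloring $\lambda$ with colors $0,1,2,3$, in which $\mathsf t$ and the positive literals get 0, $\mathsf f$ and the negative literals get 1, and $\mathsf n$ gets 2. Indeed, the remaining nodes have degree three and can be colored greedily.

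Let $H$ contain the Cartesian product of $F$ with a triangle. Its nodes are the pairs $(v,j)$ with $v\in V(F)$ and $j\in\{0,1,2\}$. The three nodes with the same $v$ form a triangle, and $(v,j)$ is adjacent to $(v',j)$ whenever $vv'$ is an edge of $F$. For each literal $\ell$ of a variable in $X$, add a node $p_\ell$ adjacent to

$$(\mathsf t,1),\quad(\mathsf t,2),\quad(\ell,1),\quad(\ell,2),\quad p_{\bar\ell}.$$

We partition $H$ into four classes, indexed modulo 4. The node $(v,j)$ goes to class $\lambda(v)+j$, and every $p_\ell$ goes to class 0. The only edges inside a class are the edges $p_\ell p_{\bar\ell}$. So the maximal sets $S$ in Lemma 6.2 correspond to the truth assignments $\xi$ of $X$. The set $S_\xi$ consists of all nodes $(v,j)$ and of the nodes $p_\ell$ with $\ell$ true under $\xi$.

We claim that $H[S_\xi]$ is fractionally 3-colorable if and only if $\xi$ extends to an assignment satisfying $\varphi$.

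Given such an extension, take a corresponding coloring $\kappa$ of $F$ with colors $0,1,2$ and $\kappa(\mathsf t)=0$. Give $(v,j)$ the color $\kappa(v)+j \bmod 3$, and give each $p_\ell\in S_\xi$ the color 0. This is a proper 3-coloring of $H[S_\xi]$.

Conversely, in a fractional 3-coloring every stable set of positive weight meets every triangle. Choose such a set $I$ containing $(\mathsf t,0)$. For each $v$ it contains exactly one node $(v,\kappa(v))$, and $\kappa$ is a proper 3-coloring of $F$ with $\kappa(\mathsf t)=0$. If $p_\ell\in S_\xi$, the triangle $p_\ell,(\mathsf t,1),(\mathsf t,2)$ forces $p_\ell\in I$, and then $\kappa(\ell)=0$. Thus $\kappa$ gives a satisfying assignment that extends $\xi$.

By Lemma 6.2 with $h=4$, the graph $G(H)$ is decomposable if and only if the formula is true. It can be built in polynomial time and has the stated form. □

The valid inequalities of [4] do not remove the difficulty.

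**Corollary 6.3.** *It is $\Pi_2^p$-hard to decide whether $L(G)$, strengthened by the d-odd cycle, cut and matching inequalities of [4, Section 3], is equal to $TLFLP(G)$.*

*Proof.* We use the same graphs. If the formula is true, equality holds. If it is false, the proof of Lemma 6.2 gives a point $z^S\in L(G)\setminus TLFLP(G)$. We check that this point satisfies the three families.

The matching inequalities are valid for the polytope of the first level, so they hold on $L(G)$.

A cut inequality is $x(\delta^+(W))+y(V_2\cap W)\ge1$, where $W$ contains a customer $u$ and $\delta^+(W)$ is the set of arcs leaving $W$. Let $v,v'$ be the neighbors of $u$. Since $K$ is stable, the two directed paths from $u$ to $V_2$ share only $u$. They contribute at least $x(u,v)$ and $x(u,v')$ to the left hand side, and these add up to one.

In $G(H)$, the inequality of a d-odd cycle $C$ reduces to $y(\hat C)\ge(|\dot C|+1)/2$. A cycle with one source would require two adjacent nodes in $K$, so $|\hat C|=|\dot C|\ge3$. The inequality then follows from $y\ge3/4$. □
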